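\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\sD}{\mathsf D}
\newcommand{\sd}{\mathsf d}
\newcommand{\dd}{\,\mathrm d}

\title{Optimal Non-Linear Strong Data-Processing for\\ Quantum Hockey-Stick $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-linear strong data-processing inequality (SDPI) bounds the divergence between two outputs of a channel by a function of the divergence between the inputs. Nuradha, George and Hirche proved such an inequality for the quantum hockey-stick divergence. In this work, we obtain the optimal inequality for every quantum $f$-divergence in the Hirche--Tomamichel family, which includes the Umegaki relative entropy. It holds under arbitrary constraints on the hockey-stick contraction coefficients of the channel. In every case, the worst channel is a classical binary-input symmetric channel. We compute the resulting curve for the relative entropy, and we find the exact curves of all unitarily covariant channels. We also determine the worst-case contraction of $n$ noisy channels applied in sequence. For $(\varepsilon,\delta)$-locally differentially private quantum channels, the optimal relative entropy contraction coefficient is shown to be $\delta+(1-\delta)\tanh^2(\varepsilon/2)$, which improves the known bound $\delta+(1-\delta)\tanh(\varepsilon/2)$.
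\end{abstract}

\tableofcontents

\section{Introduction}

Noise makes quantum states harder to tell apart. For a divergence $\sD$, this is expressed by the data-processing inequality $\sD(\cN(\rho)\|\cN(\sigma))\le\sD(\rho\|\sigma)$. For a given channel $\cN$, one often needs to know how much is lost. A first answer is the contraction coefficient
\begin{equation}
\eta_{\sD}(\cN):=\sup_{0<\sD(\rho\|\sigma)<\infty}\frac{\sD(\cN(\rho)\|\cN(\sigma))}{\sD(\rho\|\sigma)},
\end{equation}
which gives a linear strong data-processing inequality (SDPI). A finer answer is the divergence curve
\begin{equation}\label{eq:curve}
F_{\sD}^{\cN}(t):=\sup\{\sD(\cN(\rho)\|\cN(\sigma)):\sD(\rho\|\sigma)\le t\},\qquad 0\le t<\infty,
\end{equation}
and upper bounds on it are called non-linear SDPI. Such curves were studied for the total variation distance in~\cite{PW}, for the trace distance in~\cite{HKT}, and for the classical hockey-stick divergence in~\cite{ZA,ZADC,NGHc}.

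Nuradha, George and Hirche~\cite{NGH} treated the quantum hockey-stick divergence $E_\gamma(\rho\|\sigma)=\Tr[(\rho-\gamma\sigma)_+]$. They considered the class $\cB^{\gamma,\delta}$ of channels satisfying $E_\gamma(\cN(\rho)\|\cN(\sigma))\le\delta$ for all inputs, where $\gamma\ge1$ and $\delta\in[0,1]$. Their main result~\cite[Theorem~1]{NGH} states that, for $\cN\in\cB^{\gamma,\delta}$, $\gamma'\ge1$ and $t=E_{\gamma'}(\rho\|\sigma)$,
\begin{equation}\label{eq:NGH}
E_{\gamma'}(\cN(\rho)\|\cN(\sigma))\le\max\left\{\frac{(\gamma+2\delta-1)t-(\gamma'-1)(1-\delta)}{\gamma+1},\ \delta t\right\}.
\end{equation}
They proposed the relative entropy and other $f$-divergences as the next cases to study.

The quantum $f$-divergences $D_f$ of Hirche and Tomamichel~\cite{HT} are integrals of hockey-stick divergences, so one can integrate~\eqref{eq:NGH}. The outcome, however, depends on the whole function $\gamma'\mapsto E_{\gamma'}(\rho\|\sigma)$, whereas~\eqref{eq:curve} fixes only one integral of it. Replacing~\eqref{eq:NGH} by a linear bound removes this difficulty, but it can lose a square in the contraction coefficient. We show how to pass from hockey-stick divergences to $f$-divergences without any loss.

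\subsection{Contributions}

Write $\sd_f(x\|y)$ for the classical $f$-divergence between two bits with biases $x,y\in[-1,1]$. Our results are the following.

\begin{itemize}
\item We prove the optimal non-linear SDPI for every convex $f$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:gd}). For $\cN\in\cB^{\gamma,\delta}$ and $t=D_f(\rho\|\sigma)<\infty$, it reads
\begin{equation}\label{eq:intro}
D_f(\cN(\rho)\|\cN(\sigma))\le\delta t+(1-\delta)\sup_{\sd_f(x\|y)=t}\sd_f(\zeta x\|\zeta y),\qquad \zeta:=\frac{\gamma-1}{\gamma+1}.
\end{equation}
This is tight for all $f,\gamma,\delta$ and $t$, and the choice $f(z)=(z-\gamma')_+$ gives~\eqref{eq:NGH}. The theorem also allows any number of hockey-stick constraints on the channel in place of the single pair $(\gamma,\delta)$. The main new step is Lemma~\ref{lem:replace}, which replaces two quantum states by two classical bits with exactly the same $f$-divergence.

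\item We solve the remaining two-variable optimization for the relative entropy (Proposition~\ref{prop:KL}) and find the optimal contraction coefficient for all operator convex $f$ (Corollary~\ref{cor:coeff}). We also obtain optimal curves for sequential compositions (Proposition~\ref{prop:comp}).

\item We show that the theorem applies to every channel, and that it gives the exact curve of every unitarily covariant channel and every unital qubit channel (Section~\ref{sec:contain}). In particular, the depolarizing channel in dimension $d$ has relative entropy contraction coefficient $(1-p)^2/(1-p+2p/d)$.

\item We determine the dimension-free rate at which repeated use of a channel in $\cB^{\gamma,\delta}$ contracts the relative entropy (Proposition~\ref{prop:mix}). The rate changes form at $\gamma=1+2\sqrt\delta$.

\item We obtain the sharp contraction of the relative entropy under quantum local differential privacy, together with a bound on the Holevo information (Corollary~\ref{cor:privacy}).
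\end{itemize}

To the best of our knowledge, Theorem~\ref{thm:main} is new for classical channels as well.

\section{Notations and Preliminaries}

All quantum systems are finite-dimensional, channels are completely positive and trace-preserving, and logarithms are natural. For a Hermitian operator $X=X_+-X_-$ with positive and negative parts $X_\pm$, we have
\begin{equation}\label{eq:var}
\Tr[X_+]=\max_{0\le M\le I}\Tr[MX].
\end{equation}
The hockey-stick divergence~\cite{SW} of two states is
\begin{equation}
E_\lambda(\rho\|\sigma):=\begin{cases}\Tr[(\rho-\lambda\sigma)_+],&\lambda\ge1,\\ \Tr[(\lambda\sigma-\rho)_+],&0<\lambda\le1.\end{cases}
\end{equation}
At $\lambda=1$, both expressions equal the trace distance $\frac12\|\rho-\sigma\|_1$. By~\eqref{eq:var}, $E_\lambda$ obeys data-processing. As a function of $\lambda$, it is convex and non-decreasing on $(0,1]$, and convex and non-increasing on $[1,\infty)$. Since $\lambda\sigma-\rho\le\lambda(\sigma-\rho)$ for $\lambda\le1$, we also have
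\begin{equation}\label{eq:basic}
E_\lambda(\rho\|\sigma)\le\min\{\lambda,1\}\,E_1(\rho\|\sigma).
\end{equation}

Throughout, $f:(0,\infty)\to\mathbb R$ is convex with $f(1)=0$. Its second derivative $\mu_f$ is a positive measure that is finite on compact subsets of $(0,\infty)$. Following~\cite{HT}, and~\cite{HMT} for non-smooth $f$, the hockey-stick $f$-divergence is
\begin{equation}
D_f(\rho\|\sigma):=\int_{(0,\infty)}E_\lambda(\rho\|\sigma)\dd\mu_f(\lambda).
\end{equation}
For commuting states, this is the classical $f$-divergence. The function $f(z)=(z-\gamma')_+$ gives $E_{\gamma'}$. The function $f(z)=z\ln z$ gives the Umegaki relative entropy $D(\rho\|\sigma)=\Tr[\rho(\ln\rho-\ln\sigma)]$, by Frenkel's formula~\cite{Fr,HT}. We write $F_f^\cN$ and $\eta_f(\cN)$ for the curve and the contraction coefficient of $D_f$, and $\eta_\gamma(\cN)$ for the contraction coefficient of $E_\gamma$. Finally, for $x,y\in[-1,1]$, set
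\begin{equation}
b_x:=\operatorname{diag}\left(\tfrac{1+x}2,\tfrac{1-x}2\right),\qquad \sd_f(x\|y):=D_f(b_x\|b_y),\qquad \sd(x\|y):=D(b_x\|b_y).
\end{equation}

\subsection{Channels and Contraction Coefficients}

For $\gamma\ge1$, it is known from~\cite{HRF} and~\cite[Proposition~11]{NW} that
\begin{equation}\label{eq:orth}
\eta_\gamma(\cN)=\max_{\tau,\omega}E_\gamma(\cN(\tau)\|\cN(\omega))=\max_{\psi\perp\phi}E_\gamma(\cN(\psi)\|\cN(\phi)),
\end{equation}
where $\tau,\omega$ range over all states and $\psi,\phi$ over orthogonal pure states. We collect these coefficients in the function
\begin{equation}
h_\cN(s):=\max_{\tau,\omega}\Tr\big[\big((1-s)\cN(\tau)-(1+s)\cN(\omega)\big)_+\big],\qquad s\in[0,1].
\end{equation}
Thus $h_\cN(s)=(1-s)\eta_\gamma(\cN)$ when $s=\frac{\gamma-1}{\gamma+1}$, and $h_\cN(1)=0$.

For $\theta\in[0,1]$, the binary symmetric channel with correlation $\theta$ sends $b_x$ to $b_{\theta x}$. Given a probability measure $\pi$ on $[0,1]$, let $\cW_\pi$ be the classical channel that draws $\theta\sim\pi$, applies this binary symmetric channel, and outputs $\theta$ along with the resulting bit. These are the binary-input symmetric channels of coding theory~\cite{RU}. When $\pi$ has finite support, we view $\cW_\pi$ as a quantum channel that first measures a qubit in the computational basis. Its curve is
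\begin{equation}\label{eq:Fpi}
F_f^\pi(t):=\sup\left\{\int\sd_f(\theta x\|\theta y)\dd\pi(\theta):\ x,y\in[-1,1],\ \sd_f(x\|y)\le t\right\}.
\end{equation}
The entries of $(1-s)b_{\theta x}-(1+s)b_{\theta y}$ are $-s\pm\frac\theta2((1-s)x-(1+s)y)$. Hence $x=1$, $y=-1$ is optimal in the definition of $h_{\cW_\pi}$, and $h_{\cW_\pi}$ equals
\begin{equation}\label{eq:hpi}
h_\pi(s):=\int(\theta-s)_+\dd\pi(\theta).
\end{equation}
We take~\eqref{eq:Fpi} and~\eqref{eq:hpi} as definitions for arbitrary $\pi$, and we set
\begin{equation}
\cB^\pi:=\{\cN:\ h_\cN(s)\le h_\pi(s)\text{ for all }s\in[0,1]\}.
\end{equation}
The input and output dimensions are unrestricted. This class is the local quantum analogue of describing privacy by a symmetric trade-off function~\cite{DRS}. We denote the point mass at $\theta$ by $\Delta_\theta$ and abbreviate $F_f^{\Delta_\theta}$ to $F_f^\theta$. For a pair $(\gamma,\delta)$, we use the notation
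\begin{equation}\label{eq:params}
\zeta:=\frac{\gamma-1}{\gamma+1},\qquad a:=\delta+(1-\delta)\zeta,\qquad \pi_{\gamma,\delta}:=\delta\Delta_1+(1-\delta)\Delta_\zeta.
\end{equation}
The channel $\cW_{\pi_{\gamma,\delta}}$ is the quaternary mechanism of Kairouz, Oh and Viswanath~\cite{KOV}.

\section{Strong Data-Processing}

This section proves the main theorem. For comparison, we first recall the closest earlier results for $\cN\in\cB^{\gamma,\delta}$.
\begin{enumerate}
\item \emph{Hockey-stick divergences.} The bound~\eqref{eq:NGH} was shown in~\cite[Remark~2]{NGH} to be attained when $\delta=0$ or when its first term is the larger one. Linear bounds appear in~\cite{NW,NGH,WDH}. Shi and Wang~\cite[Theorem~11]{ShW} showed that the quaternary mechanism maximizes all the coefficients $\eta_{\gamma'}$ at once.

\item \emph{Quantum $f$-divergences.} The inequalities $\eta_f\le\eta_1$ from~\cite{HT} and $\eta_1\le a$ from~\cite[Theorem~5]{NW} give
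\begin{equation}\label{eq:old}
D_f(\cN(\rho)\|\cN(\sigma))\le a\,D_f(\rho\|\sigma).
\end{equation}
Bounds in terms of the input trace distance are given in~\cite{NW,NGH}. Warsi, Dasgupta and Hayashi~\cite{WDH} found the largest output divergence when the inputs are unconstrained.

\item \emph{Classical channels.} Asoodeh and Zhang~\cite{AZ} proved $\eta_D\le\zeta^2$ for $\delta=0$. Ordentlich and Polyanskiy~\cite{OP} showed that $\eta_f$ is determined by pairs of inputs supported on the same two letters. Combined with~\cite[Theorem~18]{KOV}, this gives the optimal classical linear bound for all $\delta$. That reduction concerns the linear coefficient, and it relies on a likelihood ratio between the inputs, which non-commuting states do not have.
\end{enumerate}

We start by placing $\cB^{\gamma,\delta}$ among the classes $\cB^\pi$. The last claim below is equivalent to~\cite[Proposition~3]{NGH}.

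\begin{proposition}\label{prop:h}
For every channel $\cN$, the function $h_\cN$ is convex, non-increasing and $1$-Lipschitz. Moreover, $\cB^{\gamma,\delta}=\cB^{\pi_{\gamma,\delta}}$.
\end{proposition}
\begin{proof}
By~\eqref{eq:var}, $h_\cN(s)$ is the maximum of $(u-v)-s(u+v)$ over all pairs $u=\Tr[M\cN(\tau)]$, $v=\Tr[M\cN(\omega)]$. Exchanging $\tau$ with $\omega$ and $M$ with $I-M$ preserves $u-v$ and turns $u+v$ into $2-(u+v)$. We may therefore assume $u+v\le1$. Then $h_\cN$ is a maximum of affine functions with slopes in $[-1,0]$, which proves the first claim.

Next, $\cN\in\cB^{\gamma,\delta}$ means that $h_\cN(\zeta)\le\delta(1-\zeta)=h_{\pi_{\gamma,\delta}}(\zeta)$. This gives $\cB^{\pi_{\gamma,\delta}}\subseteq\cB^{\gamma,\delta}$. Conversely, assume that this inequality holds. For $s\le\zeta$, the Lipschitz property gives $h_\cN(s)\le\delta(1-\zeta)+\zeta-s$. For $s\ge\zeta$, convexity and $h_\cN(1)=0$ give $h_\cN(s)\le\delta(1-s)$. In both cases the bound equals $h_{\pi_{\gamma,\delta}}(s)$.
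\end{proof}

The first part of the next lemma is~\cite[Lemma~1]{NGH} in our notation. Its classical version is due to Balle, Barthe, Gaboardi and Geumlek~\cite{BBGG}.

\begin{lemma}\label{lem:point}
Let $\cN\in\cB^\pi$, and let $X$ be Hermitian with $\Tr[X]=-c\le0$ and $\Tr[X_+]=e$. Then
\begin{equation}\label{eq:point}
\Tr[\cN(X)_+]\le\int\left(\theta e-\tfrac{1-\theta}2c\right)_+\dd\pi(\theta).
\end{equation}
Furthermore, for $x,y\in[-1,1]$, $\theta\in[0,1]$ and $\lambda>0$,
\begin{equation}\label{eq:bits}
E_\lambda(b_{\theta x}\|b_{\theta y})=\left(\theta E_\lambda(b_x\|b_y)-\tfrac{1-\theta}2|\lambda-1|\right)_+.
\end{equation}
\end{lemma}
\begin{proof}
If $e=0$, then $\cN(X)\le0$ and both sides of~\eqref{eq:point} vanish. Otherwise, put $m=e+c/2$ and $s=c/(2m)$. With the states $\tau=X_+/e$ and $\omega=X_-/(e+c)$, we have $X=m((1-s)\tau-(1+s)\omega)$. Hence
\begin{equation}\label{eq:chain}
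\Tr[\cN(X)_+]\le m\,h_\cN(s)\le m\,h_\pi(s)=\int(\theta m-c/2)_+\dd\pi(\theta),
\end{equation}
which is~\eqref{eq:point}.

For~\eqref{eq:bits}, let $X=\pm(b_x-\lambda b_y)$, with the sign chosen so that $\Tr[X]=-|\lambda-1|$. At most one of its diagonal entries $X_0,X_1$ is positive, so $\Tr[X_+]=(\max_iX_i)_+$. The binary symmetric channel preserves the trace and replaces $X_i$ by $\theta X_i-\frac{1-\theta}2|\lambda-1|$. The claim follows.
\end{proof}

The amount subtracted in~\eqref{eq:bits} grows with $|\lambda-1|$. The part of a divergence that best survives noise is therefore the part carried by thresholds near $1$. The next lemma shows that, for a given value of $D_f$, two classical bits can concentrate it near $1$ at least as much as any two quantum states.

\begin{lemma}[Binary replacement]\label{lem:replace}
Let $D_f(\rho\|\sigma)<\infty$. There exist $x,y\in[-1,1]$ such that $\sd_f(x\|y)=D_f(\rho\|\sigma)$ and
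\begin{equation}\label{eq:conc}
\int_AE_\lambda(\rho\|\sigma)\dd\mu_f(\lambda)\le\int_AE_\lambda(b_x\|b_y)\dd\mu_f(\lambda)
\end{equation}
for every interval $A\subseteq(0,\infty)$ that contains $1$.
\end{lemma}
\begin{proof}
Write $\mu=\mu_f$, $e(\lambda)=E_\lambda(\rho\|\sigma)$ and $T=e(1)$. If $T=0$, take $x=y$. From now on, assume $T>0$.

For $(S,q)$ in the triangle $\mathcal T=\{S\ge0,\ q\ge0,\ S+q\le1\}$, consider the distributions $(q+S,1-q-S)$ and $(q,1-q)$. Their hockey-stick divergence at $\lambda$ is $(\ell_{S,q}(\lambda))_+$, where
\begin{equation}
\ell_{S,q}(\lambda):=\begin{cases}S-q(\lambda-1),&\lambda\ge1,\\ S-(1-q)(1-\lambda),&\lambda\le1.\end{cases}
\end{equation}
Let $\Omega_+=[1,\infty)$ and $\Omega_-=(0,1)$, and define
\begin{equation}
I_\pm(S,q):=\int_{\Omega_\pm}(\ell_{S,q})_+\dd\mu,\qquad t_\pm:=\int_{\Omega_\pm}e\dd\mu<\infty.
\end{equation}
By Fatou's lemma, $I_\pm$ are lower semicontinuous on $\mathcal T$. Moreover, $I_+$ is finite and continuous where $q>0$, and $I_-$ is finite and continuous where $S+q<1$. Indeed, near such points the integrands are bounded by $1$ and vanish outside a fixed compact subset of $(0,\infty)$.

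\emph{Step 1: choice of the pair.} The set
\begin{equation}
K:=\{(S,q)\in\mathcal T:\ I_+(S,q)\le t_+,\ I_-(S,q)\le t_-\}
\end{equation}
is compact. Let $M$ attain~\eqref{eq:var} for $X=\rho-\sigma$. Data-processing under the measurement $\{M,I-M\}$ shows that $(T,\Tr[M\sigma])\in K$. Choose $(S,q)\in K$ with the largest $S$ and, among those, the largest $q$. Then $S\ge T>0$.

\emph{Step 2: $I_-(S,q)=t_-$.} Suppose that $I_-(S,q)<t_-$. If $S+q=1$, then $\ell_{S,q}(\lambda)=S\lambda\ge e(\lambda)$ on $\Omega_-$ by~\eqref{eq:basic}, which is impossible. So $S+q<1$. By continuity, a small increase of $q$ keeps $I_-\le t_-$, and it does not increase $I_+$. This contradicts the choice of $q$.

\emph{Step 3: $I_+(S,q)=t_+$.} Suppose that $I_+(S,q)<t_+$. If $q=0$, then $\ell_{S,q}=S\ge e$ on $\Omega_+$, which is impossible. So $q>0$, and by continuity we can fix $q'\in(0,q)$ with $I_+(S,q')<t_+$. Note that $S+q'<1$. For all $S'>S$ close enough to $S$, we therefore have $(S',q')\in\mathcal T$ and $I_+(S',q')\le t_+$. We claim that also $I_-(S',q')\le t_-$.

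If $t_->0$, observe that $\ell_{S,q'}<\ell_{S,q}$ on $\Omega_-$. By Step~2, $\ell_{S,q}$ is positive on a subset of $\Omega_-$ of positive measure. Hence $I_-(S,q')<t_-$, and the claim follows by continuity. If $t_-=0$, put $w=(1-q')/(1-q)>1$, which is well defined because $1-q\ge S>0$. For $S'\le wS$ we have $\ell_{S',q'}\le w\,\ell_{S,q}$ on $\Omega_-$, and so $I_-(S',q')=0$. In both cases $(S',q')\in K$, which contradicts the choice of $S$.

\emph{Step 4: a single crossing on each side.} Put $x=2(q+S)-1$ and $y=2q-1$, and let $\tilde e(\lambda)=E_\lambda(b_x\|b_y)=(\ell_{S,q}(\lambda))_+$. By Steps~2 and~3,
\begin{equation}\label{eq:balance}
\int_{\Omega_+}(\tilde e-e)\dd\mu=\int_{\Omega_-}(\tilde e-e)\dd\mu=0.
\end{equation}
In particular, $\sd_f(x\|y)=D_f(\rho\|\sigma)$. The function $\ell_{S,q}-e$ is concave on $(0,1]$ and on $[1,\infty)$, and its value at $1$ is $S-T\ge0$. Therefore $J=\{\ell_{S,q}\ge e\}$ is an interval containing $1$. We have $\tilde e\ge e$ on $J$. Since $e\ge0$, we have $\tilde e\le e$ outside $J$.

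Let $A$ be an interval containing $1$, and let $\Omega$ be either $\Omega_+$ or $\Omega_-$. One of the sets $A\cap\Omega$ and $J\cap\Omega$ contains the other. If $A\cap\Omega\subseteq J$, then $\tilde e-e\ge0$ on $A\cap\Omega$. Otherwise $\Omega\setminus A$ is disjoint from $J$, and~\eqref{eq:balance} gives
\begin{equation}
\int_{A\cap\Omega}(\tilde e-e)\dd\mu=-\int_{\Omega\setminus A}(\tilde e-e)\dd\mu\ge0.
\end{equation}
Adding the contributions of $\Omega_+$ and $\Omega_-$ proves~\eqref{eq:conc}.
\end{proof}

Step~4 is a single-crossing argument in the style of the Karlin--Novikoff cut criterion~\cite{KN}. The two bits have trace distance at least that of $\rho$ and $\sigma$, and in general they cannot be obtained by measuring these states. We now combine the two lemmas.

\begin{theorem}\label{thm:main}
Let $f$ be convex with $f(1)=0$, and let $\rho,\sigma$ be states with $D_f(\rho\|\sigma)<\infty$. There exist $x,y\in[-1,1]$ with $\sd_f(x\|y)=D_f(\rho\|\sigma)$ such that, for every probability measure $\pi$ on $[0,1]$ and every $\cN\in\cB^\pi$ acting on these states,
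\begin{equation}\label{eq:main}
D_f(\cN(\rho)\|\cN(\sigma))\le\int\sd_f(\theta x\|\theta y)\dd\pi(\theta).
\end{equation}
Moreover, for every $\pi$ and every $t\ge0$,
\begin{equation}\label{eq:exact}
\sup_{\cN\in\cB^\pi}F_f^\cN(t)=F_f^\pi(t).
\end{equation}
If $\pi$ has finite support, then $\cW_\pi$ attains this supremum for all $f$ and $t$ simultaneously.
\end{theorem}
\begin{proof}
Take $x,y$ from Lemma~\ref{lem:replace}. Write $e(\lambda)=E_\lambda(\rho\|\sigma)$, $\tilde e(\lambda)=E_\lambda(b_x\|b_y)$ and $c_\theta(\lambda)=\frac{1-\theta}2|\lambda-1|$. Apply~\eqref{eq:point} to $X=\rho-\lambda\sigma$ for $\lambda\ge1$, and to $X=\lambda\sigma-\rho$ for $\lambda<1$. By Tonelli's theorem,
\begin{equation}\label{eq:tonelli}
D_f(\cN(\rho)\|\cN(\sigma))\le\int\left[\int(\theta e-c_\theta)_+\dd\mu_f\right]\dd\pi(\theta).
\end{equation}
Fix $\theta$. As $\lambda$ moves away from $1$, the function $e$ does not increase and $c_\theta$ does not decrease. So $A=\{\theta e\ge c_\theta\}$ is an interval containing $1$. The function $c_\theta$ is $\mu_f$-integrable on $A$, because it is at most $e$ there. Using~\eqref{eq:conc} and then~\eqref{eq:bits}, we get
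\begin{align}
\int(\theta e-c_\theta)_+\dd\mu_f&=\int_A(\theta e-c_\theta)\dd\mu_f\le\int_A(\theta\tilde e-c_\theta)\dd\mu_f\notag\\
&\le\int(\theta\tilde e-c_\theta)_+\dd\mu_f=\sd_f(\theta x\|\theta y).
\end{align}
Substituting this in~\eqref{eq:tonelli} proves~\eqref{eq:main}, and with it the inequality ``$\le$'' in~\eqref{eq:exact}.

If $\pi$ has finite support, then $\cW_\pi$ lies in $\cB^\pi$ and has curve $F_f^\pi$. For general $\pi$, let $\pi^{(j)}$ be the law of $2^{-j}\lfloor2^j\theta\rfloor$ for $\theta\sim\pi$. Then $h_{\pi^{(j)}}\le h_\pi$, so $\cW_{\pi^{(j)}}\in\cB^\pi$. The right side of~\eqref{eq:bits} is continuous and non-decreasing in $\theta$. By monotone convergence, $\int\sd_f(\theta x\|\theta y)\dd\pi^{(j)}$ increases to $\int\sd_f(\theta x\|\theta y)\dd\pi$ for all $x,y$. This gives ``$\ge$''.
\end{proof}

\begin{corollary}\label{cor:gd}
Inequality~\eqref{eq:intro} holds for every $\cN\in\cB^{\gamma,\delta}$. For every $f,\gamma,\delta$ and every finite value $t$ of $D_f$, its right side cannot be replaced by a smaller number.
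\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\pi=\pi_{\gamma,\delta}$, using Proposition~\ref{prop:h}. On inputs $b_x,b_y$ with $\sd_f(x\|y)=t$, the channel $\cW_{\pi_{\gamma,\delta}}$ has output divergence exactly $\delta t+(1-\delta)\sd_f(\zeta x\|\zeta y)$.
\end{proof}

\begin{remark}[The hockey-stick case]
For $f(z)=(z-\gamma')_+$, identity~\eqref{eq:bits} turns the right side of~\eqref{eq:intro} into
\[
\delta t+(1-\delta)\left(\frac{(\gamma-1)t-(\gamma'-1)}{\gamma+1}\right)_+,
\]
which equals the right side of~\eqref{eq:NGH}. This function is convex in $t$, while the relative entropy curve found below is concave. Theorem~\ref{thm:main} is exact in both situations because it involves no concave envelope.
\end{remark}

\begin{remark}[Other quantum $f$-divergences]\label{rem:petz}
The theorem fails for the Petz and the maximal $f$-divergences. For $f(z)=(z-1)^2$, both equal $\Tr[\rho^2\sigma^{-1}]-1$. Let $\cN$ measure a qubit and prepare one of two pure qubit states at trace distance $\delta\in(0,1)$. Then $\cN\in\cB^{1,\delta}$ and $\cN(b_x)=Vb_xV^\dagger$, where $V$ is invertible and has unit columns. For $|y|<1$, it follows that $\Tr[\cN(b_x)^2\cN(b_y)^{-1}]=\Tr[Vb_x^2b_y^{-1}V^\dagger]=\Tr[b_x^2b_y^{-1}]$. So there is no contraction at all, whereas~\eqref{eq:intro} would give the factor $\delta$.
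\end{remark}

\section{$F_f$ Curves}

In this section, we evaluate $F_f^\pi$ for the relative entropy, derive the optimal linear bounds, and then treat sequential composition.

If $\pi$ is supported on $\{0,1\}$, then $F_D^\pi(t)=\pi(\{1\})\,t$. In the remaining cases, the curve is described by the function
\begin{equation}
\kappa(v):=\int\frac{\theta^2(1-v^2)}{1-\theta^2v^2}\dd\pi(\theta),\qquad -1<v<1.
\end{equation}

\begin{proposition}[Relative entropy curve]\label{prop:KL}
Assume $\pi((0,1))>0$. For each $u\in(0,1)$, there is a unique $x_u\in(u,1)$ with
\begin{equation}\label{eq:xu}
\int_{-u}^{x_u}\frac{\kappa(v)-\kappa(u)}{1-v^2}\dd v=0.
\end{equation}
The numbers $t_u:=\sd(x_u\|-u)$ cover $(0,\infty)$, and
\begin{equation}\label{eq:KLcurve}
F_D^\pi(t_u)=\int\sd(\theta x_u\|-\theta u)\dd\pi(\theta).
\end{equation}
The function $F_D^\pi$ is concave and has a supporting line of slope $\kappa(u)$ at $t_u$.
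\end{proposition}
\begin{proof}
Let $G(x,y)=\int\sd(\theta x\|\theta y)\dd\pi(\theta)$. Since $\partial_x^2\,\sd(x\|y)=1/(1-x^2)$, Taylor's formula gives, for $|y|<1$,
\begin{equation}\label{eq:taylor}
\sd(x\|y)=\int_y^x\frac{x-v}{1-v^2}\dd v,\qquad G(x,y)=\int_y^x\frac{x-v}{1-v^2}\,\kappa(v)\dd v.
\end{equation}
The function $\kappa$ is even and continuous, and it is strictly decreasing on $[0,1)$. Hence $g_u(v):=(\kappa(v)-\kappa(u))/(1-v^2)$ is positive for $|v|<u$ and negative for $|v|>u$, and $\int_u^1g_u=-\infty$. It follows that $x_u$ exists and is unique. Moreover, $\int_{-u}^xg_u$ is positive for $-u<x<x_u$ and negative for $x>x_u$.

Consider
\begin{equation}
L_u(x,y):=G(x,y)-\kappa(u)\,\sd(x\|y)=\int_y^x(x-v)g_u(v)\dd v,\qquad -1<y\le x\le1.
\end{equation}
We have $\partial_yL_u=-(x-y)g_u(y)$. As a function of $y\le x$, $L_u$ therefore increases below $-u$, decreases between $-u$ and $u$, and increases above $u$. Its maximum is at $y=x$, where it vanishes, or at $y=-u$. Next, $\partial_xL_u(x,-u)=\int_{-u}^xg_u$. So the overall maximum is $L_u(x_u,-u)>0$.

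The symmetry $(x,y)\mapsto(-x,-y)$ covers the pairs with $x<y$. If $|y|=1$, then either $x=y$ or $\sd(x\|y)=\infty$. We conclude that
\begin{equation}\label{eq:tangent}
F_D^\pi(t)\le G(x_u,-u)+\kappa(u)(t-t_u)\qquad\text{for all }t\ge0,
\end{equation}
with equality at $t=t_u$. This proves~\eqref{eq:KLcurve}.

The integral $\int_{-u}^xg_u$ is jointly continuous in $(u,x)\in[0,1)\times(-1,1)$ and changes sign at $x_u$, so $x_u$ is continuous in $u$. At $u=0$ the integral is negative for all $x>0$. Hence $x_u\to0$ and $t_u\to0$ as $u\to0$. Also, $t_u\ge\sd(0\|-u)\to\infty$ as $u\to1$. Thus the $t_u$ cover $(0,\infty)$, and on this set $F_D^\pi$ is the minimum of the affine functions in~\eqref{eq:tangent}. Since $F_D^\pi\ge0=F_D^\pi(0)$, it is concave on $[0,\infty)$.
\end{proof}

For $\pi=\pi_{\gamma,\delta}$ with $\gamma>1$ and $\delta<1$, condition~\eqref{eq:xu} does not depend on $\delta$. It reads
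\begin{equation}\label{eq:explicit}
\artanh(\zeta x_u)+\artanh(\zeta u)=\frac{\zeta(1-u^2)}{1-\zeta^2u^2}\,(\artanh x_u+\artanh u).
\end{equation}
The optimal relative entropy curve on $\cB^{\gamma,\delta}$ is therefore $\delta t+(1-\delta)F_D^\zeta(t)$, where $F_D^\zeta(t_u)=\sd(\zeta x_u\|-\zeta u)$.

\begin{corollary}[Optimal contraction coefficient]\label{cor:coeff}
If $f$ is operator convex and not affine, then
\begin{equation}
\sup_{\cN\in\cB^\pi}\eta_f(\cN)=\int\theta^2\dd\pi(\theta).
\end{equation}
In particular, $\max_{\cN\in\cB^{\gamma,\delta}}\eta_f(\cN)=\delta+(1-\delta)\zeta^2$.
\end{corollary}
\begin{proof}
Choi, Ruskai and Seneta~\cite{CRS} proved that, for such $f$, every classical channel has the same contraction coefficient for $D_f$ as for the $\chi^2$-divergence. The $\chi^2$-divergence of $b_x$ from $b_y$ is $(x-y)^2/(1-y^2)$. Hence $\sd_f(\theta x\|\theta y)\le\theta^2\sd_f(x\|y)$. (For the relative entropy, this is immediate from~\eqref{eq:taylor}.) The upper bound now follows from~\eqref{eq:main}.

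Conversely, $f$ is smooth with $f''(1)>0$, and $\sd_f(x\|0)=\frac12f''(1)x^2+o(x^2)$. Therefore
\begin{equation}\label{eq:local}
\lim_{x\to0}\frac{\int\sd_f(\theta x\|0)\dd\pi(\theta)}{\sd_f(x\|0)}=\int\theta^2\dd\pi(\theta).
\end{equation}
Apply this to $\cW_\pi$ if $\pi$ has finite support, and otherwise to the channels $\cW_{\pi^{(j)}}$ from the proof of Theorem~\ref{thm:main}.
\end{proof}

We now turn to sequential composition. Hockey-stick bounds were obtained in~\cite[Propositions~5 and~6]{NGH} when all $\delta_k$ vanish, and when all the parameters coincide. The next result includes both settings and is optimal for every $f$. It needs the general classes $\cB^\pi$, even though each channel obeys only one constraint.

\begin{proposition}[Sequential composition]\label{prop:comp}
For $k=1,\dots,n$, let $\cN_k\in\cB^{\gamma_k,\delta_k}$, with $\zeta_k$ and $a_k$ as in~\eqref{eq:params}. Put $\theta_k:=\zeta_k\prod_{i<k}a_i$ and
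\begin{equation}
\pi_0:=\Delta_1,\qquad \pi_k:=\delta_k\pi_{k-1}+(1-\delta_k)\Delta_{\theta_k}.
\end{equation}
Assume that $\theta_1\ge\dots\ge\theta_n$. This holds if $\gamma_1\ge\dots\ge\gamma_n$, and also if all $\delta_k=0$. Then $\cN_n\circ\dots\circ\cN_1\in\cB^{\pi_n}$, and so
\begin{equation}
F_f^{\cN_n\circ\dots\circ\cN_1}(t)\le F_f^{\pi_n}(t).
\end{equation}
There are classical channels $\cN_k\in\cB^{\gamma_k,\delta_k}$ that give equality for all $f$ and $t$. They are identical if the pairs $(\gamma_k,\delta_k)$ are.
\end{proposition}
\begin{proof}
Let $\cM_k=\cN_k\circ\dots\circ\cN_1$. We show by induction that $\cM_k\in\cB^{\pi_k}$ and that $\pi_k$ has mean $a_1\cdots a_k$. Both claims are clear for $k=0$, and the claim about the mean follows directly from the recursion. Apply~\eqref{eq:point} to $\cN_k$ and $X=(1-s)\cM_{k-1}(\tau)-(1+s)\cM_{k-1}(\omega)$. Here $c=2s$ and $e\le h_{\pi_{k-1}}(s)$, so
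\begin{equation}
h_{\cM_k}(s)\le\delta_kh_{\pi_{k-1}}(s)+(1-\delta_k)\big(\zeta_kh_{\pi_{k-1}}(s)-(1-\zeta_k)s\big)_+.
\end{equation}
All atoms of $\pi_{k-1}$ lie in $[\theta_k,1]$. For $s\le\theta_k$, we thus have $h_{\pi_{k-1}}(s)=a_1\cdots a_{k-1}-s$, and the expression inside the positive part equals $\theta_k-s$. That expression is non-increasing in $s$, so its positive part is $(\theta_k-s)_+$ for all $s$. Hence $h_{\cM_k}\le h_{\pi_k}$, and Theorem~\ref{thm:main} gives the bound.

For equality, let the system consist of a bit and a counter modulo $n+1$. With probability $\delta_k$, the channel $\cN_k$ increments the counter and leaves the bit alone. Otherwise it resets the counter to $0$ and applies the binary symmetric channel with correlation $\zeta_k$ to the bit. The second branch lies in $\cB^{\gamma_k,0}$, so $\cN_k\in\cB^{\gamma_k,\delta_k}$ by joint convexity of $E_{\gamma_k}$.

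Start the counter at $0$. Its final value is $n-k$, where $k$ is the time of the last reset, and $k=0$ if there was none. The event $k=0$ has probability $\prod_i\delta_i$ and leaves the bit intact. A value $k\ge1$ has probability $(1-\delta_k)\prod_{i>k}\delta_i$. Conditioned on it, step $i<k$ multiplies the bias by $a_i$, and step $k$ multiplies it by $\zeta_k$. On these inputs, $\cM_n$ is therefore equivalent to $\cW_{\pi_n}$.
\end{proof}

\section{Containment in $\cB^\pi$}\label{sec:contain}

To apply Theorem~\ref{thm:main} to a given channel, one has to choose $\pi$. There is always a best choice.

\begin{proposition}\label{prop:canon}
For every channel $\cN$, there is a probability measure $\pi_\cN$ on $[0,1]$ with $h_{\pi_\cN}=h_\cN$. Consequently, $F_f^\cN\le F_f^{\pi_\cN}$ for all $f$. If $f$ is operator convex and not affine, then
\begin{equation}\label{eq:integral}
\eta_f(\cN)\le2\int_0^1h_\cN(s)\dd s=8\int_1^\infty\frac{\eta_\gamma(\cN)}{(\gamma+1)^3}\dd\gamma.
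\end{equation}
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:h}, the right derivative of $-h_\cN$ is non-increasing and right-continuous on $[0,1)$, with values in $[0,1]$. It therefore equals $\pi_\cN((s,1])$ for a probability measure $\pi_\cN$ on $[0,1]$. Integrating from $s$ to $1$ and using $h_\cN(1)=0$ gives $h_\cN=h_{\pi_\cN}$. The other claims follow from Theorem~\ref{thm:main}, Corollary~\ref{cor:coeff}, the identity $\theta^2=2\int_0^1(\theta-s)_+\dd s$, and the substitution $s=\frac{\gamma-1}{\gamma+1}$.
\end{proof}

The same construction applies to the supremum of $h_\cN$ over any non-empty set of channels. Hence every class defined by a family of constraints $\eta_{\gamma_i}(\cN)\le\delta_i$ is of the form $\cB^\pi$. Under a symmetry condition, the bound is exact for an individual channel.

\begin{proposition}\label{prop:individual}
Suppose that there are orthogonal pure states $\psi_0,\psi_1$ such that
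\begin{equation}\label{eq:dominating}
E_\gamma(\cN(\psi_0)\|\cN(\psi_1))=E_\gamma(\cN(\psi_1)\|\cN(\psi_0))=\eta_\gamma(\cN)\qquad\text{for all }\gamma\ge1.
\end{equation}
Then $F_f^\cN=F_f^{\pi_\cN}$ for all $f$, and~\eqref{eq:integral} holds with equality.
\end{proposition}
\begin{proof}
Put $\rho_x=\frac{1+x}2\psi_0+\frac{1-x}2\psi_1$. Consider the proof of Lemma~\ref{lem:point} with $\pi=\pi_\cN$ and $X=\pm(\rho_x-\lambda\rho_y)$. If $e>0$, then $\{\tau,\omega\}=\{\psi_0,\psi_1\}$, so both inequalities in~\eqref{eq:chain} are equalities. If $e=0$, both sides of~\eqref{eq:point} vanish. Integrating over $\lambda$ and using~\eqref{eq:bits}, we obtain
\[
D_f(\cN(\rho_x)\|\cN(\rho_y))=\int\sd_f(\theta x\|\theta y)\dd\pi_\cN(\theta),\qquad D_f(\rho_x\|\rho_y)=\sd_f(x\|y).
\]
The claims now follow from~\eqref{eq:Fpi}, \eqref{eq:local} and Proposition~\ref{prop:canon}.
\end{proof}

Call $\cN$ unitarily covariant if, for every unitary $U$, there is a unitary $V$ with $\cN(U\cdot U^\dagger)=V\cN(\cdot)V^\dagger$. For such a channel, all ordered pairs of orthogonal pure states give the same value in~\eqref{eq:orth}, so~\eqref{eq:dominating} holds.

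Condition~\eqref{eq:dominating} also holds for a unital qubit channel, which acts on Bloch vectors by a matrix $R$. Indeed, the pure states with Bloch vectors $\pm v$ are mapped to $b_{\pm|Rv|}$ in a suitable basis. Hence $F_f^\cN=F_f^{\|R\|}$, where $\|R\|$ is the operator norm. This extends the known formula $\eta_D(\cN)=\|R\|^2$ (see~\cite{HR}) to the whole curve.

\begin{corollary}[Depolarizing channels]
Let $\cN(\rho)=(1-p)\rho+pI/d$ with $d\ge2$ and $p\in[0,1]$, and put $m=1-p+2p/d$. Then
\begin{equation}
F_f^\cN=m\,F_f^{(1-p)/m}\quad\text{for all }f,\qquad\text{and}\qquad\eta_D(\cN)=\frac{(1-p)^2}{1-p+2p/d}.
\end{equation}
\end{corollary}
\begin{proof}
The channel is unitarily covariant. Evaluating it on two orthogonal pure states gives $h_\cN(s)=(1-p-ms)_+$. Hence $\pi_\cN=m\Delta_{(1-p)/m}+(1-m)\Delta_0$, and Proposition~\ref{prop:individual} applies.
\end{proof}

An upper bound on this coefficient for general $d$ was given in~\cite[Remark~5.3]{BGSW}.

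\section{Mixing Times}

We next ask how fast the $n$-fold composition $\cN^{(n)}$ of a channel $\cN\in\cB^{\gamma,\delta}$ with itself contracts the relative entropy, uniformly in the dimension. Iterating~\eqref{eq:old} gives the factor $a^n$, and iterating Corollary~\ref{cor:coeff} gives $(\delta+(1-\delta)\zeta^2)^n$. For $0<\delta<1$ and $\gamma>1$, the true rate is strictly smaller than both.

\begin{proposition}\label{prop:mix}
Let $\delta<1$ and $r:=\max\{a^2,\delta\}$. Over all $\cN\in\cB^{\gamma,\delta}$ with equal input and output systems,
\begin{equation}
\max_\cN\eta_D(\cN^{(n)})=\Lambda_n:=\delta^n+(1-\delta)\zeta^2\sum_{k=1}^n\delta^{n-k}a^{2(k-1)}.
\end{equation}
We have $r^n\le\Lambda_n\le(n+1)r^n$, and $\Lambda_n\le r^{n+1}/|a^2-\delta|$ if $a^2\ne\delta$. The rate $r$ equals $a^2$ if $\gamma\ge1+2\sqrt\delta$, and it equals $\delta$ otherwise.
\end{proposition}
\begin{proof}
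In Proposition~\ref{prop:comp}, we have $\pi_n=\delta^n\Delta_1+(1-\delta)\sum_{k=1}^n\delta^{n-k}\Delta_{\zeta a^{k-1}}$, whose second moment is $\Lambda_n$. Corollary~\ref{cor:coeff} gives the upper bound. The counter channel from the proof of Proposition~\ref{prop:comp} attains it, by~\eqref{eq:local}.

The second moment is at least $\delta^n$, and it is at least the squared mean $a^{2n}$. Since $\zeta\le a$, we also have $\Lambda_n\le\sum_{k=0}^n\delta^{n-k}a^{2k}$, which gives both upper estimates. Finally, $a\ge\sqrt\delta$ is equivalent to $\zeta\ge\sqrt\delta/(1+\sqrt\delta)$, and hence to $\gamma\ge1+2\sqrt\delta$.
\end{proof}

Suppose that $\cN$ has a full-rank fixed point $\sigma^*$ and that $a^2\ne\delta$. Every state satisfies $D(\rho\|\sigma^*)\le\ln(1/\lambda_{\min}(\sigma^*))$. For $\beta>0$, we therefore have $D(\cN^{(n)}(\rho)\|\sigma^*)\le\beta$ for all $\rho$ as soon as
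\begin{equation}
n\ge\frac1{\ln(1/r)}\,\ln\frac{r\,\ln(1/\lambda_{\min}(\sigma^*))}{\beta\,|a^2-\delta|}.
\end{equation}

\section{Quantum Privacy}

A channel satisfies $(\varepsilon,\delta)$-quantum local differential privacy (QLDP)~\cite{HRF} if
\[
\Tr[M\cN(\rho)]\le\exp(\varepsilon)\Tr[M\cN(\sigma)]+\delta
\]
for all states $\rho,\sigma$ and all $0\le M\le I$. By~\eqref{eq:var}, these channels form the class $\cB^{\gamma,\delta}$ with $\gamma=\exp(\varepsilon)$, for which $\zeta=\tanh(\varepsilon/2)$.

\begin{corollary}\label{cor:privacy}
Let $\cN$ be $(\varepsilon,\delta)$-QLDP and let $t=D(\rho\|\sigma)<\infty$. Then
\begin{align}
D(\cN(\rho)\|\cN(\sigma))&\le\delta t+(1-\delta)F_D^{\tanh(\varepsilon/2)}(t)\label{eq:priv1}\\
&\le\delta t+(1-\delta)\min\left\{t\tanh^2\tfrac\varepsilon2,\ \varepsilon\tanh\tfrac\varepsilon2\right\}.\label{eq:priv2}
\end{align}
The bound~\eqref{eq:priv1} is attained for every $t$, and the coefficient $\delta+(1-\delta)\tanh^2(\varepsilon/2)$ is optimal. Both right sides also bound the Holevo information of an ensemble $\{p_i,\cN(\rho_i)\}$ when $t$ is the Holevo information of $\{p_i,\rho_i\}$.
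\end{corollary}
\begin{proof}
Inequality~\eqref{eq:priv1} follows from Corollary~\ref{cor:gd}. It is attained by $\cW_{\pi_{\gamma,\delta}}$ on the inputs $b_{x_u},b_{-u}$ given by~\eqref{eq:explicit}. If $t=0$, $\varepsilon=0$ or $\delta=1$, any two bits with divergence $t$ attain it. For~\eqref{eq:priv2} and the optimality of the coefficient, use Corollary~\ref{cor:coeff} together with $\sd(\zeta x\|\zeta y)\le\sd(\zeta\|-\zeta)=\varepsilon\zeta$, which follows from~\eqref{eq:basic} and~\eqref{eq:bits}.

The Holevo information is $\sum_ip_iD(\rho_i\|\bar\rho)$, where $\bar\rho=\sum_ip_i\rho_i$. Apply~\eqref{eq:priv1} to each term, and then use Jensen's inequality and the concavity proved in Proposition~\ref{prop:KL}.
\end{proof}

For $\delta=0$ and small $\varepsilon$, the coefficient improves from about $\varepsilon/2$ in~\eqref{eq:old} to about $\varepsilon^2/4$. The classical bound of~\cite{AZ} thus holds unchanged for quantum inputs and outputs. For $\delta>0$, the trace-distance bound in~\cite[Proposition~19]{NGH} depends on the smallest eigenvalue of the outputs. Corollary~\ref{cor:privacy} uses the input relative entropy instead and needs no such parameter.

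\section{Conclusion and Future Work}

We determined the optimal non-linear SDPI for all hockey-stick $f$-divergences under arbitrary hockey-stick constraints on the channel. The worst case is always a classical bit sent through a symmetric channel, and the main theorem of~\cite{NGH} is the case of one threshold and one constraint. As consequences, we obtained an explicit relative entropy curve, exact curves for covariant channels, and sharp bounds for composition and local privacy.

Several questions remain. For an individual channel that violates~\eqref{eq:dominating}, we have only an upper bound on the curve. Remark~\ref{rem:petz} rules out a general extension to the Petz $f$-divergences, but its example needs $\delta>0$, and we have not settled the case $\delta=0$. Finally, our results do not cover a reference system that is entangled with the input. Non-linear SDPI in that setting were proposed as a further direction in~\cite{HGNW}.

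\end{document}
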